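# Knapsack Identification with Unknown Rewards and Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that assigns one promotion to each customer segment under shared budgets faces a multiple-choice knapsack problem with unknown, dependent rewards and costs. We study fixed-confidence identification of the best feasible assignment, for a fixed number $d$ of budgets. We treat three models: Gaussian with known covariance, Gaussian with unknown covariance, and arbitrary distributions on a cube.

Although the underlying problem is NP-hard, we give an algorithm whose expected sample size is at most $(1+\epsilon)T^*(\ln\frac1\delta+P)$ for every $\delta$. Here $T^*$ is the constant in the information-theoretic lower bound, and $P$ is polynomial in the number of arms, $1/\epsilon$, $\ln(2+T^*)$ and a conditioning parameter. Beyond $P$ operations per sample, the algorithm needs time $P(T^*)^{d/2}$ in the Gaussian models and $P(T^*)^d$ in the non-parametric model. Under the randomized Strong Exponential Time Hypothesis (SETH), neither exponent can be lowered.

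For other classes of set families with members of equal size, we show that polynomial-time identification is possible exactly when the exact-weight problem has a randomized pseudo-polynomial algorithm. The same sample bound is then attainable.

## 1 Introduction

Economic constraints usually couple many decisions. An online platform chooses a promotion for each of its customer segments, and all segments draw on the same budget [Goldenberg et al., 2020, Albert and Goldenberg, 2022]. Whether a promotion is affordable then depends on what is offered elsewhere. Rewards and costs must be learned by experiment, and they are dependent, since one purchase generates both.

Lardy et al. [2025] solved the case of one segment and one budget. They gave an asymptotically optimal algorithm for three models of dependent reward and cost, and asked what happens with several constraints. Their method compares the leader with every other answer. With many segments there are exponentially many answers, and even finding the leader is NP-hard. We ask whether the statistical optimum can still be reached, and at what computational price.

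There is reason for hope. A knapsack is hard only when its solution depends on fine numerical detail, and learning such detail takes many samples. The time spent sampling might therefore cover the computation. We determine, under SETH, for which numbers of budgets it does.

Combinatorial pure exploration [Chen et al., 2014] has mostly been studied with a known feasible family. For Gaussian rewards, Chen et al. [2017] obtain nearly optimal sample complexity. They implement their method with exact-weight algorithms, through the approximate Pareto curves of Papadimitriou and Yannakakis [2000]. This is the closest computational precedent, but it has no unknown constraints and does not give the optimal constant. Jourdan et al. [2021] and Tzeng et al. [2023] study oracle-based asymptotically optimal algorithms, again for known families. Nakamura and Sugiyama [2024] treat knapsacks with known weights. Das et al. [2027] allow several unknown constraints, but identify a mixture of the arms. Their guarantee is asymptotic and Gaussian, and their running time assumes an oracle for an inner minimization. Degenne and Serré [2026] characterize statistical rates in very general models, whereas our concern is to attain them efficiently. To our knowledge, no earlier algorithm combines the optimal constant with polynomial running time for a knapsack with unknown costs.

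### 1.1 Contributions

For a fixed number $d$ of budgets, we attain the optimal sample complexity up to a factor $1+\epsilon$, with an additive term that is nearly linear in $T^*$ (Theorem 3.1). In the non-parametric model the bound is uniform over all distributions on the cube. Even for one segment, this strengthens the asymptotic guarantee of Lardy et al. [2025].

Under SETH, our running time has the optimal exponent of $T^*$ (Theorem 2.2). The table summarizes this at constant confidence, suppressing factors polynomial in the number of arms, the conditioning and $\ln(2+T^*)$.

| Model | Optimal worst-case time | About $T^*$ samples, with polynomial time per round |
|---|---|---|
| Gaussian, known or unknown covariance | $(T^*)^{\max(1,d/2)}$ | possible if and only if $d\le2$ |
| Non-parametric on the cube | $(T^*)^{d}$ | possible if and only if $d=1$ |

We then characterize the classes of equal-size set families that admit polynomial-time identification (Theorem 4.1). They include spanning trees and perfect matchings. Finally, we show that nearly perfect dependence can make identification NP-hard even when $T^*$ is small (Proposition 5.1).

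## 2 Lower bounds on samples and time

There are $K$ arms, partitioned into $m$ segments. A *policy* $S$ contains one arm from each segment. Pulling arm $k$ gives an independent draw from a distribution $\nu_k$ on $\mathbb R^q$, where $q=d+1$. The first coordinate is a reward and the others are costs. We write $\mu_k$ for the mean, and consider three models:

1. Gaussian with known covariances $\Sigma_k\succ0$.
2. Gaussian with unknown covariances $\Sigma_k\succ0$.
3. All distributions on $[0,1]^q$, which we call the *bounded* model.

Put $\alpha=1/2$ in the Gaussian models and $\alpha=1$ in the bounded model.

For a matrix of means $\lambda$, let $r_\lambda(S)\in\mathbb R$ and $c_\lambda(S)\in\mathbb R^d$ be the total reward and cost of $S$. Given budgets $\gamma\in\mathbb R^d$, a policy is feasible if $c_\mu(S)\le\gamma$. A correct answer is a feasible policy of largest reward, or `None` if no policy is feasible. An algorithm with stopping time $\tau$ is *$\delta$-correct* if, on every bandit in the model, it stops with an incorrect answer with probability at most $\delta$.

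Let $B\ge2$. A Gaussian bandit is *$B$-conditioned* if all entries of $\mu$ and $\gamma$ lie in $[-B,B]$ and $B^{-1}I\preceq\Sigma_k\preceq BI$. A bounded bandit is $B$-conditioned if $1/B\le\gamma_j\le m-1/B$ for all $j$. The latter condition does not restrict the distributions.

Let $\neg S$ be the set of $\lambda$ at which $S$ is not the unique correct answer. For a policy $S$, it is the union of the solution sets of the following systems:

- **(i)** $c_\lambda(S')\le\gamma$ and $r_\lambda(S')\ge r_\lambda(S)$, for a challenger $S'\ne S$;
- **(ii)** $c_\lambda(S)_j>\gamma_j$, for a budget $j$.

For $S=$ `None`, only the cost inequalities in (i) remain. Let $\operatorname{KLinf}(\nu_k,\lambda_k)$ be the infimum of $\operatorname{KL}(\nu_k\|\nu')$ over distributions $\nu'$ in the model with mean $\lambda_k$. Define
$$
G(\nu,S,n)=\inf_{\lambda\in\neg S}\sum_k n_k\operatorname{KLinf}(\nu_k,\lambda_k),
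\qquad
T^*(\nu)^{-1}=\max_{w\in\triangle_K}G(\nu,S^*,w),
$$
where $S^*$ is the correct answer. We set $T^*=\infty$ if that answer is not unique. Including ties in $\neg S$ does not affect the infimum, because the proof of Lemma 2.5 makes the inequalities strict at arbitrarily small cost.

**Theorem 2.1** (Garivier and Kaufmann [2016])**.** *For $\delta<1/2$, every $\delta$-correct algorithm satisfies $\mathbb E_\nu\tau\ge T^*(\nu)(1-2\delta)\ln\frac{1-\delta}{\delta}$ on every bandit with a unique correct answer.*

Time counts unit-cost arithmetic operations, including square roots, logarithms, random draws and rounding to a table index. Each pull costs one unit. We use SETH for bounded-error algorithms on the same machine: for every $\eta>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\eta)n})$.

**Theorem 2.2.** *Assume SETH. Fix $d\ge1$, $0<\eta<\alpha d$ and one of the three models. No $\frac1{10}$-correct algorithm has expected time $K^{O(1)}(1+T^*)^{\alpha d-\eta}$ on all $2$-conditioned bandits with $T^*<\infty$. If the algorithm spends time $(K\ln(2+t))^{O(1)}$ in round $t$, its expected number of samples cannot satisfy such a bound either.*

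### 2.1 An approximate interface to the transportation cost

Fix a guess $N$ of $T^*$ and a number $Z\ge\max(K,4)$ with $1/Z\le N\le e^Z$. We write $\mathrm{poly}$ for $Z^C$, where $C$ depends only on $d$ and may change between occurrences. An allocation $n$ is *balanced* if $N/Z\le n_k\le2N$ for all $k$. Put $\bar G=\min(G,2)$. An empirical bandit $\hat\nu$ consists of the maximum likelihood Gaussians or, in the bounded model, the empirical distributions.

**Proposition 2.3.** *Let $\hat\nu$ be a $Z$-conditioned empirical bandit based on $t$ samples. Each of the following takes time $\mathrm{poly}\cdot(t+N^{\alpha d})$.*

1. *Given an answer $S$ and a balanced $n$, compute $v$ with $v\le\bar G(\hat\nu,S,n)\le v+1/Z$. If $v<2$, also compute $\ell\in(0,\infty)^K$ such that $n\cdot\ell\le v+1/Z$ and $n'\cdot\ell\ge G(\hat\nu,S,n')$ for all $n'\ge0$.*
2. *Compute an answer that equals $S$ whenever $G(\hat\nu,S,n)\ge1$ for some balanced $n$.*

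**Proposition 2.4.** *Let $\nu$ be $Z/2$-conditioned. Suppose each arm is sampled a predetermined number of times, at least $N\cdot\mathrm{poly}$. With probability at least $1-e^{-Z}$, the bandit $\hat\nu$ is $Z$-conditioned and*
$$|\bar G(\hat\nu,S,n)-\bar G(\nu,S,n)|\le1/Z$$
*for all answers $S$ and all balanced $n$.*

### 2.2 Implementing the interface for the three models

Fix a $Z$-conditioned bandit and a balanced $n$. Let $\Lambda=\mathrm{poly}$ be large enough, and define the resolution $\zeta=N^{-\alpha}/\Lambda$.

We use a proxy $D_k$ for $\operatorname{KLinf}(\nu_k,\cdot)$. In the Gaussian models it is KLinf itself. In terms of the *radius* $\varrho=\|\lambda-\mu_k\|_{\Sigma_k^{-1}}$, this equals $\varrho^2/2$ for known covariance and $\frac12\ln(1+\varrho^2)$ for unknown covariance. In the bounded model we truncate the dual formula that goes back to Honda and Takemura [2010]:
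$$
D_k(\lambda)=\max_{g\in\mathcal G}J(g,\lambda),\qquad J(g,\lambda)=\mathbb E_{\nu_k}\ln g(X)-g(\lambda)+1. \tag{1}
$$
Here $\mathcal G$ consists of the affine functions with $1/\Lambda\le g\le\Lambda$ on the cube.

The first lemma says that errors below the resolution carry little information.

**Lemma 2.5.** *We have $0\le D_k\le\operatorname{KLinf}(\nu_k,\cdot)$. Suppose $\lambda$ violates each inequality of some system of $\neg S$ by at most $2\zeta$, and $n_kD_k(\lambda_k)\le3$ for all $k$. Then some $\lambda'\in\neg S$ satisfies*
$$n_k\operatorname{KLinf}(\nu_k,\lambda'_k)\le n_kD_k(\lambda_k)+\frac1{4KZ}\qquad\text{for all }k.$$

The second gives coordinates in which the cost of moving an arm varies slowly.

**Lemma 2.6.** *There are $R=\mathrm{poly}$ and explicit matrices $A_k$ of norm at most $\mathrm{poly}$ such that $z\mapsto ND_k(\mu_k+A_kz)$ is $\mathrm{poly}$-Lipschitz on $[-R,R]^q$. Moreover, consider a solution of a system of $\neg S$ with $\sum_kn_k\operatorname{KLinf}(\nu_k,\lambda_k)\le2$. It can be replaced, without increasing this sum, by a solution with $\lambda_k\in\mu_k+A_k[-R,R]^q$ for all $k$.*

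In the bounded model, dependence can make the relevant positions of an arm form a needle of length $N^{-1/2}$ and width $N^{-1}$. Listing its points at resolution $\zeta$ would give the wrong exponent. We instead pay for a coarse cell in the coordinates $z$, and then choose the position inside that cell one binary digit at a time.

## 3 Asymptotically Optimal Algorithm

The algorithm first explores and then verifies, a template used by Karnin [2016]. It takes $\delta$, $B$ and $\epsilon\le1/10$ as input. Let $Z_0=(KB/\epsilon)^C$, with $C$ large enough in terms of $d$. Phase $j=0,1,\dots$ uses fresh samples and the parameters
$$Z=Z_0+j,\qquad N=(1+\epsilon)^j/Z_0.$$
A phase is abandoned if one of its empirical bandits is not $Z$-conditioned.

**Estimates** Sample each arm as often as Proposition 2.4 requires. Compute a candidate $\hat S$ by Proposition 2.3(2).

**Allocation** Start at any point of
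$$\Pi=\Big\{n:\ n_k\ge\epsilon N/K\text{ for all }k,\ \ \textstyle\sum_kn_k\le(1+6\epsilon)N\Big\}.$$
Call Proposition 2.3(1) for $\hat S$ and $n$. If $v\ge1+3\epsilon$, keep $n$. Otherwise, replace $n$ by the Euclidean projection of $n+\epsilon\ell/\|\ell\|_2^2$ onto $\Pi$ and repeat. Abandon the phase after $9Z^5$ unsuccessful calls.

**Stopping and recommendation** Let $L_j=(1+\epsilon)\ln\frac1\delta+\mathrm{poly}$, with a large enough exponent. Draw $t_k=\lceil n_kL_j\rceil+q+1$ new samples from each arm $k$. Call Proposition 2.3(1) on these samples, with the same $\hat S$ and $n$. If $v\ge1$, stop and recommend $\hat S$.

**Theorem 3.1.** *Fix $d\ge1$ and one of the three models. For all $\delta,\epsilon\in(0,1)$, the algorithm, run with a small constant multiple of $\epsilon$, is $\delta$-correct on the whole model. On every $B$-conditioned bandit with $T^*<\infty$,*
$$
\mathbb E\tau\le(1+\epsilon)\,T^*\Big(\ln\frac1\delta+P\Big), \tag{2}
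$$
$$
\mathbb E[\mathrm{time}]\le P\Big(T^*\ln\frac e\delta+(T^*)^{\alpha d}\Big), \tag{3}
$$
*where $P=\big(KB\epsilon^{-1}\ln(2+T^*)\big)^{C_d}$ and $C_d$ depends only on $d$.*

If $B=1/\epsilon$ grows slowly as $\delta\to0$, Theorem 2.1 and (2) give $\mathbb E\tau/\ln\frac1\delta\to T^*$ on every bandit with finite conditioning and finite $T^*$.

**Corollary 3.2.** *Under the same assumptions, there is a $\delta$-correct algorithm whose time in round $t$ is polynomial in $K$, $B$, $1/\epsilon$ and $\ln(2+t)$, and which satisfies*
$$\mathbb E\tau\le(1+\epsilon)T^*\ln\frac1\delta+P\,(1+T^*)^{\max(1,\alpha d)}.$$
*Under SETH, the last exponent is optimal among such algorithms. In particular, they can achieve (2) if and only if $\alpha d\le1$.*

## 4 Other Families of Policies

Now let the policies form any nonempty family of $m$-element subsets of $[K]$. The family comes from a class $\mathfrak F$ and has a description of length polynomial in $K$. The *exact-weight problem* for $\mathfrak F$ asks whether some policy has a prescribed total weight, where the target and the nonnegative integer weights are given in unary.

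**Theorem 4.1.** *Fix such a class $\mathfrak F$, a number $d\ge1$ and one of the three models. The following are equivalent.*

1. *The exact-weight problem has a bounded-error polynomial-time algorithm.*
2. *Some $\frac1{10}$-correct algorithm, given $B$, has expected time polynomial in $K$, $B$ and $T^*$ on $B$-conditioned bandits.*
3. *Given $\delta$, $\epsilon$ and $B$, some $\delta$-correct algorithm satisfies (2) on $B$-conditioned bandits, in expected time polynomial in $K$, $B$, $1/\epsilon$, $T^*$ and $\ln\frac1\delta$.*

So, at the level of polynomial time, any efficient algorithm can be replaced by one with a nearly optimal constant. Condition 1 holds for spanning trees [Barahona and Pulleyblank, 1987] and perfect matchings [Mulmuley et al., 1987]. The theorem is analogous to the characterization of polynomial smoothed complexity by Beier and Vöcking [2006].

## 5 The Impact of Dependence on the Running Time

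Theorem 3.1 allows arbitrary dependence in the bounded model. In the Gaussian models, its guarantee deteriorates as the covariance becomes singular. This is unavoidable, even when all marginal variances are of order one.

**Proposition 5.1.** *Let $d=3$, in either Gaussian model. Consider bandits whose means and budgets lie in $[-2,2]$ and whose marginal variances lie in $[1,2]$. Suppose a $\frac1{10}$-correct algorithm has expected time polynomial in $K$, $T^*$ and $\ln B$ on those that are $B$-conditioned. Then Subset Sum has a bounded-error polynomial-time algorithm.*

With independent coordinates, these bandits would be $2$-conditioned and Theorem 3.1 would give polynomial time in $K$ and $T^*$. In the proof, dependence reduces $T^*$ to at most $2K$, but exploiting that reduction is NP-hard.

## 6 Discussion

For a fixed number of budgets and polynomial conditioning, the optimal sample complexity of knapsack identification can be approached in time polynomial in the number of arms and in that sample complexity. Under SETH, each budget adds $\alpha$ to the exponent of $T^*$ in the computation.

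**Can the overhead be made small?** We have not optimized $C_d$, and we make no claim that the algorithm is practical as stated. The best dependence on $K$ in (2) and (3) is open.

**Are typical instances easier?** Theorem 2.2 is a worst-case statement, and its bounded instances are point masses. We do not know which exponents hold when the means are drawn at random.

## A Proofs for Section 2

### A.1 Proof of Theorem 2.2

Abboud et al. [2019] show that, under SETH, Subset Sum with $n$ positive integers and target $A$ cannot be solved in time $A^{1-\eta'}2^{o(n)}$ for any $\eta'>0$.

Take an instance whose integers are at most $A$. Write them in base $W=\lfloor A^{1/d}\rfloor+1$, which gives nonzero digit vectors $a_1,\dots,a_n\in\{0,\dots,W-1\}^d$. A subset is a solution exactly when its digit sum $b\in\{0,\dots,nW-1\}^d$ satisfies $\sum_jb_jW^{j-1}=A$. There are at most $n^{d-1}$ such vectors, and they are easy to list: each of the first $d-1$ entries is determined modulo $W$ by the earlier ones. It suffices to decide, for each such $b$, whether it is a digit sum.

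Let $U=4dnW$ and set every budget to $1/2$. For each $k\le n$, make a segment with two arms. One has mean zero, and the other has reward $\|a_k\|_1/U$ and cost $a_k/U$. Add a last segment with two arms:

- an *open* arm, with reward $0$ and costs $\frac12-(b_j+\frac12)/U$;
- a *closed* arm, with reward $(\|b\|_1-\frac12)/U$ and all costs $\frac12-\frac1{2U}$.

All means lie in $[0,1]^q$. Use identity covariances in the Gaussian models and point masses in the bounded model. The bandit is $2$-conditioned, has $K=2n+2$ arms, and can be simulated.

Let $S^\circ$ consist of the closed arm and all zero arms. It is the only feasible policy containing the closed arm. A policy containing the open arm is feasible exactly when its digit sum is at most $b$ in every coordinate.

If $b$ is a digit sum, some feasible policy has reward $\|b\|_1/U$, so $S^\circ$ is incorrect. Otherwise, every other feasible policy has reward at most $(\|b\|_1-1)/U$. In that case each system of $\neg S^\circ$ is violated by at least $1/(2U)$. Any alternative therefore moves some entry of $\mu$ by at least $\Delta=1/(2KU)$.

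Such a move has KLinf at least $\frac12\ln(1+\Delta^2)\ge\Delta^2/4$ in the Gaussian models. For a point mass, it must remove mass at least $\Delta$ from the atom, so its KLinf is at least $-\ln(1-\Delta)\ge\Delta$. Uniform weights give $T^*\le4K\Delta^{-1/\alpha}\le n^{O(1)}W^{1/\alpha}$.

Run the algorithm for ten times its assumed bound at this value of $T^*$. If $b$ is not a digit sum, it returns $S^\circ$ with probability at least $0.8$. Otherwise it does so with probability at most $0.1$. With $O(\ln n)$ repetitions for each $b$, this solves Subset Sum in time $n^{O(1)}A^{1-\eta/(\alpha d)}$, a contradiction.

For the second statement, cap the number of rounds instead. This only adds a factor $(n\ln A)^{O(1)}$. ∎

### A.2 Proof of Lemma 2.5

**Gaussian models.** In both models, $\sqrt{D_k}$ is a $1$-Lipschitz function of the radius. For unknown covariance this follows by differentiating and using $\ln(1+x)\ge x/(1+x)$. Hence $\sqrt{D_k}$ is $\sqrt Z$-Lipschitz in $\lambda_k$.

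Shifting at most two arms by at most $3\zeta$ per coordinate makes all inequalities of the system strict. This changes $\sqrt{n_kD_k}$ by at most $3\zeta\sqrt{2qNZ}=3\sqrt{2qZ}/\Lambda$, which suffices for large $\Lambda$.

**Bounded model.** We drop the index $k$ where possible. Taking $g=1$ gives $D\ge0$. If $\nu'$ has mean $\lambda$, then
$$\mathbb E_\nu\ln g\le\operatorname{KL}(\nu\|\nu')+\ln g(\lambda)\le\operatorname{KL}(\nu\|\nu')+g(\lambda)-1,$$
so $D\le\operatorname{KLinf}$. We next prove the converse bound
$$
\min_{\lambda''}\big\{\operatorname{KLinf}(\nu,\lambda'')+(\Lambda-1)\|\lambda''-\lambda\|_\infty\big\}\le\frac{D(\lambda)}{1-1/\Lambda}. \tag{4}
$$
The divergence is convex and lower semicontinuous on the weakly compact set of distributions on the cube. By the minimax theorem, the left side of (4) equals
$$\sup_{\|a\|_1\le\Lambda-1}\ \min_{\nu'}\ \big\{\operatorname{KL}(\nu\|\nu')+a\cdot(\mathbb E_{\nu'}X-\lambda)\big\}.$$

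Fix $a$. Let $b$ be the least number for which $g(x)=b+a\cdot x$ is nonnegative on the cube and $\mathbb E_\nu[1/g]\le1$. Minimality gives $\min g\le1$, and hence $g\le\Lambda$. It also gives either $\mathbb E_\nu[1/g]=1$ or $\min g=0$. Take $d\nu'=d\nu/g$, and put any missing mass at a zero of $g$. Then $\operatorname{KL}(\nu\|\nu')=\mathbb E_\nu\ln g$ and $\mathbb E_{\nu'}g=1$. So the inner minimum is at most $J(g,\lambda)$.

The function $(1-1/\Lambda)g+1/\Lambda$ belongs to $\mathcal G$. By concavity, its value of $J$ is at least $(1-1/\Lambda)J(g,\lambda)$. This proves (4).

Apply (4) to every arm. Since $D_k(\lambda_k)\le3Z/N$, we obtain points $\lambda''_k$ in the cube with
$$\|\lambda''_k-\lambda_k\|_\infty\le12Z\zeta,\qquad n_k\operatorname{KLinf}(\nu_k,\lambda''_k)\le n_kD_k(\lambda_k)+6/\Lambda.$$
They violate the system by at most $14Z^2\zeta$.

The system has a solution $\lambda^0$ in the cube with slack at least $1/Z$. For (i), set all costs to zero, give reward one to the arms of $S'\setminus S$, and give reward zero to the others. For (ii), set all costs to one.

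Let $u=15Z^3\zeta$, which is at most $1/2$ for large $\Lambda$. Then $\lambda'=(1-u)\lambda''+u\lambda^0$ satisfies the system strictly. Mixing a distribution with a point mass of weight $u$ increases the divergence from $\nu_k$ by at most $-\ln(1-u)\le2u$. The extra cost per arm is at most $2un_k\le60Z^3/\Lambda$, which suffices for large $\Lambda$. ∎

### A.3 Proof of Lemma 2.6

**Bounded model.** Let $\Sigma$ be the covariance of the arm, and let $A$ be the Cholesky factor of $\Sigma/N+I/N^2$. Let $g$ maximize (1) at $\lambda$. The derivative of $J$ towards the constant function $1$ is nonpositive, so $1-g(\lambda)\ge\mathbb E[1/g-1]$. Since $g\le\Lambda$, this gives
$$
D(\lambda)\ge\mathbb E\Big[\ln g+\frac1g-1\Big]\ge\frac{\mathbb E(g-1)^2}{2\Lambda^2}. \tag{5}
$$
The vector $-\nabla g$ is a subgradient of the convex function $D$ at $\lambda$, and by (5),
$$N^2\|A^\top\nabla g\|_2^2=N\operatorname{Var}(g(X))+\|\nabla g\|_2^2\le2\Lambda^2(1+ND(\lambda)).$$
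Therefore $\sqrt{1+ND(\mu+Az)}$ is $\Lambda$-Lipschitz in $z$. It equals one at zero, so $ND(\mu+Az)$ is $\mathrm{poly}$-Lipschitz on any box of side $\mathrm{poly}$.

For the second claim, let $\kappa=1/(2\sqrt q)$ and take any $a$ with $\|A^\top a\|_2=\kappa/N$. Then $\|a\|_1\le1/2$ and $a^\top\Sigma a\le\kappa^2/N$. Use $g(x)=1-a\cdot(x-\mu)$ in (1), together with $\ln(1-y)\ge-y-y^2$ for $|y|\le1/2$. Maximizing over $a$ gives $ND(\mu+Az)\ge\kappa\|z\|_2-\kappa^2$. So $n_kD\le2$ already forces $\|z\|_2\le\mathrm{poly}$.

**Gaussian models.** Take $A=I/\sqrt N$. The Lipschitz claim follows from that of $\sqrt D$. If the covariance is known, or if $N\ge Z$, then $n_kD\le2$ forces the radius to be $O(\sqrt{Z/N})$, and we are done. In the remaining case $N<Z$, it suffices to reduce all radii to $\mathrm{poly}$ without increasing any of them.

A system has at most two groups of inequalities: those on cost and the one on reward. Choose $R_0\le R_1$, both at most $\mathrm{poly}$, such that a single arm can satisfy every group in which it appears

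- by a move of radius at most $R_0$, if no other arm moves;
- by a move of radius at most $R_1$, if all other radii are at most $R_0$.

Such numbers exist because the bandit is $Z$-conditioned.

Reset the arms that appear in no group to their means. Suppose some arm $k$ still has radius above $R_1$. If it appears in every group, move only this arm.

Otherwise, consider the group in which it does not appear. If all arms in that group have radius at most $R_0$, keep their moves. If not, satisfy that group by moving only one arm whose radius exceeded $R_0$, now with radius at most $R_0$. Reset all remaining arms, and use arm $k$ to satisfy its own group. All radii are now at most $R_1$, and none has increased. ∎

### A.4 Proof of Proposition 2.3

**Prices.** Let $s=1/(20KZ)$. For each arm, divide $[-R,R]^q$ into $\mathrm{poly}$ equal cubes on which $n_kD_k(\hat\mu_k+A_kz)$ varies by at most $s$. Evaluate this function to accuracy $s$ at a corner of each cube. In the Gaussian models it has a closed form. In the bounded model, (1) is a concave program in $q+1$ variables. The ellipsoid method solves it in time $\mathrm{poly}\cdot t$, because $\ln N\le Z$.

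Subtract $2s$, round down to a multiple of $s$, and take the positive part. This gives each cube a *price* $p$ such that
$$p\le n_kD_k\le p+5s\quad\text{on the cube}. \tag{6}$$

To *place* an arm, choose a cube, pay its price, and then choose the binary digits of the position in the cube one at a time. With $O(\ln(NZ^2))$ digits per coordinate, any position is approximated to within $\zeta/(2K)$ in each coordinate of $\lambda_k$. The position $\lambda_k$ is a sum of known contributions from these choices.

**The dynamic program.** Go through the segments, choosing an arm of $S'$ in each and placing it. If it differs from the arm of $S$ in that segment, place that arm too and set a flag. For $S=$ `None`, place only the arms of $S'$.

These choices form paths in an acyclic graph with $\mathrm{poly}$ nodes and edges, where the flag is part of the node. Each edge carries a price, an increment of $c_\lambda(S')$, and an increment of $r_\lambda(S')-r_\lambda(S)$. Round the cost increments to a grid of mesh $\zeta/\mathrm{poly}$, so that the total error on a path is at most $\zeta/2$.

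For every node, total price below $2$ and rounded cost vector, Bellman's recursion computes the largest attainable reward difference. Costs are at most $\mathrm{poly}$ in absolute value. So the size of the table, and the time to fill it, is at most $\mathrm{poly}\cdot\zeta^{-d}=\mathrm{poly}\cdot N^{\alpha d}$.

Call a final entry *accepting* if its recorded values satisfy the relevant system up to $\zeta$. This is (i) if the flag is set, and one of the systems (ii) otherwise. For `None` it is feasibility. Let $v$ be the least price of an accepting entry, or $2$ if there is none.

**Accuracy.** By Lemma 2.6 and (6), an alternative of cost below $2$ yields an accepting entry whose price is at most that cost. Hence $v\le\bar G$, with equality if $v=2$.

If $v<2$, trace back an optimal path. Let $p_k$ be the price it pays for arm $k$. Unplaced arms stay at their means and have $p_k=0$. The resulting $\lambda$ violates its system by at most $2\zeta$. By (6) and Lemma 2.5, some $\lambda'\in\neg S$ satisfies
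$$\operatorname{KLinf}(\hat\nu_k,\lambda'_k)\le\ell_k:=\frac{p_k+1/(KZ)}{n_k}\qquad\text{for all }k.$$
This proves part 1.

For part 2, round each empirical mean cost to a multiple of $\zeta/K$, and solve the resulting knapsack by Bellman's recursion. If $G(\hat\nu,S,n)\ge1$, then Lemma 2.5 applied to $\lambda=\hat\mu$ shows that every system of $\neg S$ is violated by more than $2\zeta$. So $S$ is the unique correct answer of the rounded instance. ∎

### A.5 Proof of Proposition 2.4

Let $\hat D_k$ be the proxy for $\hat\nu_k$, and put $s=1/(16Z^2)$. We show that, with the required probability,
$$|\hat D_k(\lambda)-D_k(\lambda)|\le s\,(D_k(\lambda)+1/N)\quad\text{for all }k\text{ and }\lambda. \tag{7}$$

This suffices. Define $\tilde G$ like $G$, but with the proxies. By (7), the values of $\min(\tilde G,2)$ for the two bandits differ by at most $s(2+2K)\le1/(4Z)$. By Lemma 2.5, each of them is within $1/(4Z)$ of the corresponding $\bar G$.

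Let $u=1/\mathrm{poly}$ be small enough, and take the sample size large in terms of $u$.

**Gaussian models.** Standard Gaussian and chi-square tail bounds give, with the required probability,
$$\|\hat\mu_k-\mu_k\|_{\Sigma_k^{-1}}\le u/\sqrt N,\qquad(1-u)\Sigma_k\preceq\hat\Sigma_k\preceq(1+u)\Sigma_k$$
for all $k$. In particular, $\hat\nu$ is $Z$-conditioned. As a function of the radius, $\sqrt{D_k}$ is increasing and $1$-Lipschitz. Multiplying the radius by $a\ge1$ multiplies it by at most $a$. Hence $|\hat D_k^{1/2}-D_k^{1/2}|=O\big(u(D_k^{1/2}+N^{-1/2})\big)$, which gives (7).

**Bounded model.** Write $V_g=\mathbb E_{\nu_k}(g-1)^2$, and $\hat V_g$ for its empirical version. For $g\in\mathcal G$, both $\ln g$ and $(g-1)^2$ are bounded by $\mathrm{poly}$ and have second moment at most $\mathrm{poly}\cdot V_g$. Both are also $\mathrm{poly}$-Lipschitz in $g$. A uniform net of $\mathcal G$ with mesh $1/(N\,\mathrm{poly})$ has log-cardinality at most $\mathrm{poly}$. Bernstein's inequality and a union bound therefore give, for all arms and all $g\in\mathcal G$,
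$$|\mathbb E_{\hat\nu_k}\ln g-\mathbb E_{\nu_k}\ln g|\le u(V_g+1/N),\qquad V_g\le2\hat V_g+1/N.$$
Apply these to the maximizers of (1) for $\nu_k$ and for $\hat\nu_k$, using (5) in each case. We get
$$\hat D_k\ge D_k-u(2\Lambda^2D_k+1/N),\qquad D_k\ge\hat D_k-u(4\Lambda^2\hat D_k+2/N).$$
Together they imply (7). ∎

## B Proofs for Section 3

### B.1 Correctness

For $t\ge q+2$ samples from an arm with mean $\mu$, in each model,
$$\mathbb E\exp\big((t-q-1)\operatorname{KLinf}(\hat\nu,\mu)\big)\le C_qt^q. \tag{8}$$

For known covariance, $t\operatorname{KLinf}\sim\frac12\chi^2_q$, and the expectation equals $(t/(q+1))^{q/2}$. For unknown covariance, Hotelling's law gives $e^{-2\operatorname{KLinf}}\sim\operatorname{Beta}(\frac{t-q}2,\frac q2)$. The expectation is then the ratio of beta functions $\mathrm B(\frac12,\frac q2)/\mathrm B(\frac{t-q}2,\frac q2)=O(t^{q/2})$.

For the bounded model we recall the mixture argument used by Agrawal et al. [2021]. Work in the smallest face of the cube that contains $\mu$. By duality, which also follows from letting $\Lambda\to\infty$ in (4),
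$$e^{t\operatorname{KLinf}(\hat\nu,\mu)}=\max_{a\in\mathcal R}\prod_{i\le t}\big(1+a\cdot(X_i-\mu)\big).$$
Here $\mathcal R$ is the compact convex set of $a$ for which the factors are nonnegative throughout the face. For each fixed $a$, the product has mean one. Shrink $\mathcal R$ towards the maximizer by the factor $1/(t+1)$. On the shrunken set, the product is at least $1/e$ times its maximum. Averaging over $\mathcal R$ gives $\mathbb Ee^{t\operatorname{KLinf}}\le e(t+1)^q$, which proves (8).

Now condition on $\hat S$ and $n$ in phase $j$, and suppose $\hat S$ is incorrect. Then $\mu\in\neg\hat S$, so stopping implies
$$\sum_k(t_k-q-1)\operatorname{KLinf}(\hat\nu_k,\mu_k)\ge L_j.$$
By (8), this has probability at most $e^{-L_j}\prod_kC_qt_k^q$. The logarithm of the product is at most $\mathrm{poly}+Kq\ln L_j\le\mathrm{poly}+\epsilon L_j/2$. For a large enough exponent in $L_j$, the probability is therefore at most $\delta2^{-j-2}$. Summing over $j$ gives error probability at most $\delta/2$.

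### B.2 Samples and time

We first check that $T^*\ge1/Z_0$, by exhibiting an alternative whose divergences are all at most $Z_0$. In the Gaussian models, shift the costs of one arm by $O(KB)$. In the bounded model, keep a fraction $1/(2KB)$ of each distribution. Put the rest at cost one, or at cost zero if $S^*=$ `None`. Each divergence is then at most $\ln(2KB)$.

Let $j^*$ be the first phase with $N\ge T^*$. Up to that phase, $N\le(1+\epsilon)T^*$, and $Z$ is polynomial in $K$, $B$, $1/\epsilon$ and $\ln(2+T^*)$. We may assume that $Z_0\ge2K/\epsilon$ and $Z_0\ge2B$. In particular, every point of $\Pi$ is balanced.

Call a phase *good* if the conclusion of Proposition 2.4 holds for its first sample and for its test sample, if there is one. The test sample is large enough because $n_kL_j\ge NL_j/Z$. Given the past, a phase is bad with probability at most $2e^{-Z}$.

*A good phase that runs the test stops.* Its allocation had $v\ge1+3\epsilon$. Two applications of Proposition 2.4 and one of Proposition 2.3 show that the test returns $v\ge1+3\epsilon-3/Z\ge1$.

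*A good phase $j\ge j^*$ runs the test.* Let $w^*$ attain the maximum that defines $T^*$, and put $n^*_k=(1+5\epsilon)Nw^*_k+\epsilon N/K$. Then $n^*\in\Pi$ and $G(\hat\nu,S^*,n^*)\ge1+\frac92\epsilon$. By Proposition 2.3(2), $\hat S=S^*$.

Each unsuccessful call gives $n\cdot\ell\le1+\frac72\epsilon$. Hence $(n^*-n)\cdot\ell\ge\epsilon$ and $\|\ell\|_2^2\le4Z^3/N^2$. As in the perceptron argument, the update reduces $\|n-n^*\|_2^2$ by at least $\epsilon^2/\|\ell\|_2^2$. This squared distance starts at no more than $8N^2$. So at most $32Z^3/\epsilon^2\le8Z^5$ calls are unsuccessful.

It follows that the expected number of tests up to phase $j^*$ is at most $1+\sum_j2e^{-Z_0-j}\le1+\epsilon$. Each test uses at most $(1+6\epsilon)NL_j+K(q+2)$ samples. All other sampling in these phases totals at most $PT^*$.

For $l\ge1$, phase $j^*+l$ is reached with probability at most $(2e^{-Z_0})^l$. Our bounds for a phase grow by at most a constant factor from one phase to the next. For large $Z_0$, the later phases therefore add at most $\epsilon$ times the bound for phase $j^*$. After rescaling $\epsilon$, this proves (2).

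By Proposition 2.3, a phase that draws $t$ samples takes time $\mathrm{poly}\cdot(t+N^{\alpha d})$. The same summation gives (3), and Theorem 3.1 follows. ∎

### B.3 Proof of Corollary 3.2

Suppose a phase with $t$ samples takes time at most $Z^C(t+N^{\alpha d})$. Draw and discard one extra sample after every $Z^C/\epsilon$ operations. This adds at most $\epsilon t+N^{\alpha d}$ samples to the phase, which gives the stated bound.

Each phase draws at least $N$ samples. So in round $t$, the current $Z$ is polynomial in $K$, $B$, $1/\epsilon$ and $\ln(2+t)$. Optimality of the exponent follows from Theorem 2.1 when $\alpha d\le1$, and from Theorem 2.2 otherwise. ∎

## C Proofs for Sections 4 and 5

### C.1 Proof of Theorem 4.1

The implication $3\Rightarrow2$ is immediate.

**$2\Rightarrow1$.** Given weights $w_k$ and a target $A$, let $U=4(A+\sum_kw_k+1)$. Draw $\xi_k$ independently and uniformly from $\{1,\dots,10K\}$. Give arm $k$ reward $(w_k+\xi_k/(20K^2))/U$, and cost $w_k/U$ in every coordinate. Set every budget to $(A+\frac12)/U$. Use identity covariances or point masses.

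A best feasible policy has the largest weight that does not exceed $A$. By the isolation lemma [Mulmuley et al., 1987], in any fixed nonempty set family the maximizer of total $\xi$ is unique with probability at least $0.9$. Apply this to the heaviest feasible policies. On that event, or if no policy is feasible, every system of $\neg S^*$ is violated by at least $1/(20K^2U)$.

As in A.1, $T^*$ is then polynomial in $K$ and $U$, and so is $B$. Run the algorithm for ten times its time bound, and report whether it returns a policy of weight $A$. The report is correct with probability at least $0.7$.

**$1\Rightarrow3$.** Among the ingredients of Theorem 3.1, only Proposition 2.3 used the segments. We implement it in time polynomial in $Z$, $N$ and $t$. Write $\mathrm{poly}^+$ for a polynomial in $Z$ and $N$.

Every system has the form $\sum_kE_{k,x_k}\lambda_k\le b$, with at most $q$ rows. For (i), $x$ is the indicator vector of the challenger. For (ii), it is that of $S$, and we replace $>$ by $\ge$. The matrices $E_{k,0}$ and $E_{k,1}$ have entries in $\{0,\pm1\}$ and do not depend on the challenger.

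Put $f_k=n_kD_k$. Define the *core* of arm $k$ to be $\hat\mu_k+A_k[-R,R]^q$, except for unknown covariance, where it is the set of points of radius at most one. Then $f_k$ is convex on the core.

Consider a system whose minimum cost is below $2$. Take a minimizer $\lambda$ inside the boxes of Lemma 2.6. We claim that at most $q$ arms lie outside their cores. This needs proof only for unknown covariance. If there were $q+1$ such arms, some nonzero vector $u$ supported on them would satisfy $\sum_ku_kE_{k,x_k}(\lambda_k-\hat\mu_k)=0$. Scaling their moves by $1+\theta u_k$ would preserve the system. But $\ln(1+\varrho^2)$ is strictly concave for $\varrho>1$, so the cost would be strictly concave in $\theta$ near zero. This contradicts minimality.

Fix the exceptional arms at nearby points of a grid of mesh $1/\mathrm{poly}^+$. Over the cores of the other arms, minimize
$$\sum_kf_k(\lambda_k)+s\sum_k\|\lambda_k\|_2^2+\frac6\zeta\cdot(\text{sum of the violations}),$$
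where $s=1/\mathrm{poly}^+$. Compare with the original $\lambda$. For small enough mesh and $s$, the minimum exceeds the original cost by at most any prescribed $1/\mathrm{poly}$. In particular it is below $3$, so the violations at the minimizer are at most $\zeta/2$.

By convex duality, there is a multiplier $y$ with at most $q$ entries, all in $[0,6/\zeta]$, such that each non-exceptional arm minimizes
$$f_k(\lambda_k)+s\|\lambda_k\|_2^2+y^\top E_{k,x_k}\lambda_k$$
over its core. This objective is strongly convex. Its minimizer is therefore $\mathrm{poly}^+$-Lipschitz in $y$, and can be approximated by grid search. So we may also round $y$ to a grid of mesh $1/\mathrm{poly}^+$.

A *template* consists of the exceptional arms, their grid positions and the rounded $y$. There are $\mathrm{poly}^+$ templates. Each specifies two positions for every arm, one for $x_k=0$ and one for $x_k=1$, without reference to the challenger. We have shown that every system of cost below $2$ has a template with nearly minimal cost and violations at most $3\zeta/4$.

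For a fixed template, the cost, the left sides of the system and $|S'\setminus S|$ are affine functions of $x$. Round their coefficients to multiples of $1/\mathrm{poly}^+$ and scale them to integers. Since all policies have size $m$, we can add a constant to make the coefficients nonnegative. Then use these $O(q)$ numbers as the digits of one weight of size $\mathrm{poly}^+$, in a base large enough to prevent carries.

Polynomially many exact-weight queries list all attainable vectors of values. To recover a policy, add a digit that counts forbidden arms, require it to be zero, and forbid arms one at a time whenever a solution remains.

Among all templates and attainable vectors with recorded violations at most $\zeta$, take the least recorded cost. Here we require $S'\ne S$ for (i) and $S'=S$ for (ii). Subtract the accumulated error allowance and truncate to $[0,2]$, which gives $v\le\bar G$. Lemma 2.5 gives the upper bound and $\ell$, exactly as in A.4. The candidate in part 2 is found in the same way from the rounded empirical means.

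Finally, repeat the queries so that phase $j$ receives a wrong reply with probability at most $\min(\delta2^{-j-2},e^{-Z})$. Count this as part of the error event and of the bad event. The analysis of Appendix B then applies. ∎

### C.2 Proof of Proposition 5.1

Take a Subset Sum instance with integers $a_1,\dots,a_n\le A$ and target $A$. Segment $k$ has two arms, with mean costs $(0,0,0)$ and $(0,a_k/A,-a_k/A)$. All mean rewards are zero. Set
$$\gamma=(0,1,-1)+\tfrac1{4A}(1,1,1).$$
A policy is feasible exactly when it encodes a solution.

Let $\sigma=1/(4An)$, and give every arm the noise
$$(Y_0,\ Y+\sigma Y_1,\ -Y+\sigma Y_2,\ -Y+\sigma Y_3),$$
where the five variables are independent standard normals. The marginal variances lie in $[1,2]$, and $\ln B=O(\ln(2An))$.

Suppose there is no solution, so that `None` is correct. Under any alternative, some policy has total costs satisfying $c_1+c_2\le1+\frac1{2A}$ and $c_1+c_3\le-1+\frac1{2A}$. Under the true means, that policy violates one of these inequalities by at least $1/(2A)$. So some arm moves one of these two sums by at least $2\sigma$. Each sum has noise variance $2\sigma^2$, so the squared radius of this move is at least $2$. Its KLinf exceeds $1/2$ in both Gaussian models, and uniform weights give $T^*\le2K$.

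Run the algorithm for ten times its time bound at $T^*=2K$. It returns `None` with probability at least $0.8$ if there is no solution, and with probability at most $0.1$ if there is one. This decides Subset Sum in polynomial time. ∎
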